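# Turnover Limits of Projection-Free Charging Coordination of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

***Abstract*— Charging coordination by population dynamics keeps each vehicle's schedule within its battery limits without projections or extra multipliers, and has been proposed as a real-time answer to arrivals and departures. This paper determines how much turnover the method withstands when each departing vehicle is replaced by an identical one that starts at its exact optimal schedule. We consider one time slot, one congested feeder, and $n$ heterogeneous vehicles with separable strongly convex costs and an interior optimum. The critical rate is of order $\sqrt n$ replacements per unit time. Below it, the optimum is locally exponentially stable. Above it, a fixed timetable can make the optimum unstable. For replacements at least $1/r$ apart, with $r$ between a large multiple of $\sqrt n$ and a small multiple of $n$, the worst-case long-run misallocated power is of order exactly $r$ from every nearby non-equilibrium state. Moreover, every continuous memoryless update rule that respects the battery limits and rests exactly at best responses fails to converge on some four-vehicle quadratic instance. Classical primal-dual gradient dynamics converge under all of these replacements.**

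## I. Introduction

A fleet of plug-in electric vehicles (PEVs) must share the capacity of its feeder lines while its members connect and disconnect. A coordination method that runs in real time should therefore remain stable when vehicles are exchanged during the optimization.

Martinez-Piazuelo, Quijano, and Ocampo-Martinez [1] address this task with primal-dual dynamics drawn from population games [2], [3]. Each PEV follows the Smith dynamics [4], and an aggregator raises the feeder prices additively and lowers them multiplicatively. The vector field is continuous and leaves the battery constraints invariant. Hence, those constraints need neither the projections nor the multipliers of classical primal-dual gradient dynamics [5], [6], [7]. The authors in [1] prove asymptotic stability for every fixed fleet. Their motivating application, the rejection of arrivals and departures, is supported by a simulation with a single departure event.

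Repeated replacements have been studied for other algorithms in the field of open multi-agent systems. The authors in [8] prove that decentralized gradient descent stays bounded under arbitrary changes within a class of local costs. The authors in [9] bound the steady-state error of random coordinate descent for resource allocation. In both works, a replacement disturbs the algorithm by changing a cost function.

Two related effects are also known. Resetting states to zero can destabilize a stable control loop [10], and continuous evolutionary dynamics can respond poorly to oscillating payoffs. In particular, such dynamics let dominated strategies survive in games with cycles [11], and a numerical example in [12] shows the Smith dynamics accumulating regret under an imposed sinusoidal payoff. Neither [11] nor [12] concerns a fixed strongly convex program.

In this paper we ask how far the stability theorem of [1] extends to open fleets. We consider *ideal replacements*, in which the newcomer is identical to the departing PEV and starts at its optimal schedule. In contrast with [8] and [9], the optimization problem never changes, and no replacement increases the distance to its solution. In contrast with [11] and [12], any sustained oscillation must be generated by the algorithm's own errors. To our knowledge, neither instability nor a critical rate has been established for population dynamics in this setting.

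The contributions are fourfold. The first three concern the dynamics of [1] for one slot, one congested feeder, and a large heterogeneous fleet with separable strongly convex costs and an interior optimum. First, we prove local exponential stability for rates up to a small multiple of $\sqrt n$. Second, we show that this order cannot be improved, because replacing a fixed group of $O(\sqrt n)$ vehicles on a timetable makes the optimum unstable. Third, for replacements at least $1/r$ apart, with $r$ above the threshold and below a small multiple of $n$, we prove matching local bounds of order $r$ on the worst-case misallocated power. Finally, using a non-separable cost, we show that no continuous memoryless rule with the invariance and stationarity properties of [1] converges under all ideal replacements.

Section II states the charging problem, and Section III introduces the turnover model. Section IV establishes the threshold, Section V treats general update rules, and Section VI concludes. The proofs are collected in the Appendix.

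## II. Problem Statement

Consider $n$ charging ports behind a feeder of capacity $c_{\mathcal F}$, and a single time slot. The PEV at port $i$ schedules a power $x_i\in[0,m_i]$, where $m_i$ is the power that would fill its battery within the slot. The coordination problem is

$$\min_{\mathbf x}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad 0\le x_i\le m_i,\quad g:=\sum_{i=1}^n x_i-c_{\mathcal F}\le 0. \tag{1}$$

This is an instance of the problem in [1], with $m_i-x_i$ as the fictitious charging power. We take the maximum charging rates to be at least $m_i$. Their multipliers in [1], when started at zero, then remain at zero, and we omit them.

Let $\mathbf x^*$ solve (1), and let $y^*$ be the multiplier of the feeder constraint. Define the optimal fill fractions $\varphi_i=x_i^*/m_i$ and the fleet fraction $\bar\varphi=c_{\mathcal F}/\sum_i m_i$. Through Section IV, the following conditions hold for some $L\ge2$.

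*Standing Assumption 1:* Each $f_i$ is twice continuously differentiable. The values of $f_i''$ and the numbers $x_i^*$, $m_i-x_i^*$, and $y^*$ lie in $[1/L,L]$. □

*Standing Assumption 2:* The fleet is heterogeneous, in the sense that $\frac1n\sum_i m_i(\bar\varphi-\varphi_i)^2\ge 1/L$. □

The optimality conditions then give $f_i'(x_i^*)=-y^*$ and $\sum_i x_i^*=c_{\mathcal F}$. In particular,

$$\sum_i m_i(\bar\varphi-\varphi_i)=0. \tag{2}$$

*Example 1 (Charging as much as possible):* Take the basic objective of [1, Example 2], namely $f_i(x_i)=\frac12(m_i-x_i)^2$. Let $m_i=2$ for half of the fleet, $m_i=4$ for the other half, and $c_{\mathcal F}=2n$. Then $y^*=1$ and $x_i^*=m_i-1$. Both assumptions hold with $L=24$ for every even $n$, and the Hessian of the cost is the identity. □

Throughout, $c$ and $C$ denote positive constants that depend only on $L$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$, and $[a]_+=\max\{a,0\}$.

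## III. Charging Dynamics under Vehicle Turnover

For problem (1), the dynamics in [1, Eqs. (6)-(7)] read

$$\dot x_i=(m_i-x_i)[q_i]_+-x_i[-q_i]_+,\qquad q_i=-f_i'(x_i)-y, \tag{3a}$$

$$\dot y=[g]_+-y[-g]_+. \tag{3b}$$

They preserve the conditions $0\le x_i\le m_i$ and $y\ge0$. The power actually applied is $u_i=x_i\,c_{\mathcal F}/\max\{c_{\mathcal F},\sum_l x_l\}$, so that $\|\mathbf u-\mathbf x\|_1=[g]_+$. As in the stability analysis of [1], the problem data are constant in time.

*Definition 1:* An *ideal replacement* at port $i$ sets $x_i$ to $x_i^*$ and changes nothing else. A *turnover sequence* is a list of ideal replacements, finitely many in each bounded time interval. For a positive integer $r$, the sequence has *rate at most $r$* if every interval $[t,t+1)$ contains at most $r$ replacements. It is *$r$-spaced* if consecutive replacements are at least $1/r$ apart. □

An $r$-spaced sequence has rate at most $r$. Solutions are taken to be left-continuous, and differential inequalities are understood almost everywhere between replacements.

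Ideal replacements are harmless for classical primal-dual methods. We record this consequence of the standard distance argument [5], [6] as a benchmark.

*Proposition 1:* Let $\mathcal L(\mathbf x,\mathbf y)$ be continuously differentiable, strongly convex in $\mathbf x$ uniformly in $\mathbf y$, and concave in $\mathbf y$. Let $(\mathbf x^*,\mathbf y^*)$ be a saddle point over a product of closed intervals. Consider the dynamics $(\dot{\mathbf x},\dot{\mathbf y})=(-\nabla_{\mathbf x}\mathcal L,\nabla_{\mathbf y}\mathcal L)$, projected onto the tangent cone of that product. If arbitrary coordinates are reset to their saddle values, finitely often in bounded time, then $\mathbf x(t)\to\mathbf x^*$. □

This covers both the projected dynamics for (1) and the versions that handle the battery limits through multipliers.

## IV. Analysis of the Dynamics under Turnover

Define the errors

$$\xi_i=x_i-x_i^*,\qquad \eta=y-y^*,\qquad \gamma=g/\sqrt n,\qquad N=\max\{\|\boldsymbol\xi\|_\infty,|\eta|,|\gamma|\}.$$

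Informally, the mechanism is as follows. The pair $(\eta,\gamma)$ oscillates with frequency of order $\sqrt n$ and some amplitude $B$. By (3a), a PEV reacts with different gains to high and low prices. The oscillation therefore pushes the fractions $x_i/m_i$ toward a common value, much as in additive-increase multiplicative-decrease congestion control [13]. A typical PEV acquires an offset of order $B$, and these offsets nearly cancel in the feeder load.

Erasing $r$ offsets of the same sign breaks the cancellation and moves $\gamma$ by about $rB/\sqrt n$. This outweighs the linear damping when $r\gg\sqrt n$. The asymmetry of (3b) supplies a further damping of order $\sqrt nB^2$, which stops the growth at $B\asymp r/n$.

### A. Estimates for the Price Oscillation

Let $\kappa_i=f_i'(x_i)-f_i'(x_i^*)$. Then $q_i=-\kappa_i-\eta$, and $\xi_i=\alpha_i\kappa_i$ for some state-dependent $\alpha_i\in[1/L,L]$. Set

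$$X=\max_i|\kappa_i|,\qquad Y=\frac1n\|\boldsymbol\xi\|_1,\qquad w=\frac1n\sum_i(\bar\varphi-\varphi_i)\xi_i .$$

Note that $|w|\le Y\le LX$, and that a replacement increases neither $X$ nor $Y$.

We work in the box $\mathcal B$ of triples $(\boldsymbol\xi,\eta,\gamma)$ with $X,|\eta|,|\gamma|\le1/(2L^2)$, treating $\gamma$ as an independent coordinate. In $\mathcal B$, the gains $x_i$, $m_i-x_i$, and $y$ lie in $[1/(2L),2L]$.

Let $\Phi(\boldsymbol\xi,\eta)$ be the average over $i$ of the right-hand sides of (3a). It decreases in $\eta$, with slopes in $[-2L,-1/(2L)]$, so it has a unique zero $\hat\eta=\hat\eta(\boldsymbol\xi)$. In the fast time $s=\sqrt n\,t$, the dynamics give

$$\eta'=[\gamma]_+-(y^*+\eta)[-\gamma]_+,\qquad \gamma'=\Phi(\boldsymbol\xi,\eta). \tag{4}$$

We call (4), with $\boldsymbol\xi$ held fixed, the *frozen system*. Its amplitude $B\ge0$ is defined by

$$B^2=U+\tfrac12[\gamma]_+^2+\tfrac12y[-\gamma]_+^2,\qquad U(\boldsymbol\xi,\eta)=\int_\eta^{\hat\eta}\Phi(\boldsymbol\xi,v)\,dv .$$

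*Lemma 1:* The following hold in $\mathcal B$.

(a) $B\asymp|\eta-\hat\eta|+|\gamma|$, $\ |\hat\eta|\le\min\{X,CY\}$, and $N\asymp X+B$.

(b) $B$ is $C$-Lipschitz for the norm $\|\boldsymbol\xi\|_1/n+|\eta|+|\gamma|$.

(c) Along (3), $\dot X\le-cX+C\min\{|\eta|,B\}$.

(d) Along (3), $\big|\dot\xi_i-m_i[-\eta]_++x_i^*|\eta|\big|\le C|\xi_i|$ and $\dot w\ge|\eta|/L-CY$. □

*Lemma 2:* Let $T=4\pi L$. There is a constant $\epsilon_1>0$ such that every frozen solution with $N(0)\le\epsilon_1$ and $B(0)=B_0$ stays in $\mathcal B$ and has the following properties.

(a) $-CB^2\le B'\le0$, and $B(T)\le B_0-cB_0^2$.

(b) $\int_0^T|\eta-\hat\eta|\,ds\ge cB_0$.

(c) For each $\sigma\in\{-1,1\}$, there is $s^*\in[0,T]$ at which $\eta=\hat\eta$ and $\sigma\gamma\ge0$. □

A state is called *small* if $N\le\epsilon_0$, where $\epsilon_0\le\epsilon_1$ is a sufficiently small constant depending only on $L$. A *window* is an interval $[t_0,t_0+h)$ with $h=(T+1)/\sqrt n$. In the next two lemmas, the subscript $0$ denotes values at $t_0$.

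*Lemma 3:* Suppose that the state is small on $[t_0,t_0+h]$. Let $D$ be the sum of the errors $|\xi_i|$ erased by replacements in the window, and let $\Lambda=(D+Y_0+B_0)/\sqrt n$. Then:

(a) $B(t)\le B_0+C\Lambda$ and $Y(t)\le Y_0+C\Lambda$ for $t\in[t_0,t_0+h]$. This part needs smallness only up to time $t$.

(b) $B(t_0+h)\le B_0-cB_0^2+C\Lambda$.

(c) $\int_{t_0}^{t_0+h}|\eta|\,dt\ge h\,(cB_0-CY_0-C\Lambda)$. □

From now on, let $\rho=r/\sqrt n$ and $\lambda=r/n$.

*Lemma 4:* There are constants $c_0,C_0>0$, depending only on $L$, such that the following holds when $\rho\ge C$ and $\lambda\le c$. For every small state at $t_0$, there are $r$-spaced replacements in $[t_0,t_0+h-1/r]$ and a number $R\ge Y_0/C_0$ for which

$$B(t_0+h)-B_0\ge h\left(c_0\rho R-C_0(1+\sqrt nB_0)B_0\right), \tag{5a}$$

$$w(t_0+h)-w_0\ge h\,(c_0B_0-C_0R), \tag{5b}$$

provided that the state remains small on $[t_0,t_0+h]$. □

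### B. The Critical Turnover Rate

We now state the main results for the dynamics in (3). All constants in these statements depend only on $L$, and not on the size of the fleet.

*Theorem 1:* Under Standing Assumption 1, there are $c_1,\delta_1>0$ such that, if $N(0)\le\delta_1$ and the turnover sequence has rate at most $r\le c_1\sqrt n$, then $N(t)\le Ce^{-ct}N(0)$ for all $t\ge0$. □

The order $\sqrt n$ cannot be improved, even if the replacements are chosen without observing the state.

*Theorem 2:* Under Standing Assumptions 1 and 2, there are $\tau,C_2>0$ such that, for $n\ge C_2$, some set $\mathcal S$ of at most $C_2\sqrt n$ ports has the following property. Let $0=t_0<t_1<\cdots$ be any times with $t_{j+1}-t_j\in[\tau,2\tau]$, and replace all PEVs in $\mathcal S$ at $t_1,t_2,\ldots$ Then every solution with $\mathbf x(0)=\mathbf x^*$ and $y(0)\ne y^*$ satisfies $\sup_tN(t)>\epsilon_0/\sqrt n$. In particular, $(\mathbf x^*,y^*)$ is not Lyapunov stable under this sequence, whose rate is at most $C\sqrt n$. □

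The next result determines the size of the worst-case error above the threshold.

*Theorem 3:* Under Standing Assumptions 1 and 2, there are $C_3,c_3,\delta_3>0$ such that the following holds. If $C_3\sqrt n\le r\le c_3n$, then for every initial state with $0<N(0)\le\delta_3$,

$$c\,r\ \le\ \sup\ \limsup_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|_1\ \le\ C\,r, \tag{6}$$

where the supremum is over all $r$-spaced turnover sequences. The same bounds hold with the applied powers $\mathbf u(t)$ in place of $\mathbf x(t)$. □

*Remark 1:* As $r$ passes from $c_1\sqrt n$ to $C_3\sqrt n$, the worst-case asymptotic error rises from exactly zero to order $\sqrt n$. Beyond that point, it is of the same order as if $r$ vehicles had entirely wrong schedules, although every newcomer arrives with a perfect one.

Now fix an arbitrarily small average turnover $\lambda=r/n\le c_3$ per port. In every sufficiently large fleet of Example 1, an arbitrarily small initial error can then grow into a recurring error of order $\lambda$ per vehicle. Hence, while the stability theorem of [1] holds for all fleet sizes, its margin against turnover per port shrinks like $n^{-1/2}$. □

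## V. A Limitation of All Continuous Update Rules

The threshold in Section IV is specific to the Smith rule and to the price law (3b). We now show that a different rule or price gain cannot give the unconditional guarantee of Proposition 1, as long as the design principles of [1] are kept. The standing assumptions are not imposed in this section.

Let $m_i=1$, and let each PEV follow $\dot x_i=F(x_i,q_i)$, where $q_i$ is its marginal payoff for charging. We require of $F:[0,1]\times\mathbb R\to\mathbb R$ that

(C1) $F$ is continuous;

(C2) $F(0,q)\ge0\ge F(1,q)$ for all $q$;

(C3) $F(x,q)=0$ if and only if $x$ maximizes $x'\mapsto qx'$ over $[0,1]$.

Conditions C2 and C3 correspond to the invariance and stationarity properties in [1, Proposition 1 and Lemma 1]. The Smith and Brown-von Neumann-Nash rules satisfy all three conditions. So does the target projection rule $F(x,q)=\min\{1,[x+q]_+\}-x$.

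Consider a radial network with a trunk line and two branches. One branch feeds PEVs 1 and 2, and the other feeds PEVs 3 and 4. All capacities exceed 4, so no feeder constraint can bind. Prices started at zero therefore stay at zero under (3b), whatever its gain. For $\varepsilon\in(0,1/3)$, let $\mathbf x^*=(\varepsilon,1-\varepsilon,\varepsilon,1-\varepsilon)$ and

$$J_\varepsilon(\mathbf x)=\frac12\|\mathbf x-\mathbf x^*\|_2^2+\frac1{2\varepsilon}\Big[(x_1+x_2-1)^2+(x_3+x_4-1)^2+\Big(\sum_{i=1}^4x_i-2\Big)^2\Big].$$

This strongly convex cost tracks a reference load on each line, and its minimizer is the interior point $\mathbf x^*$. Each PEV can compute $q_i=-\partial J_\varepsilon/\partial x_i$ from its own data and the line loads, as [1] requires.

*Theorem 4:* Let $F$ satisfy C1-C3. For every sufficiently small $\varepsilon$, depending on $F$, there are a periodic turnover sequence and a corresponding periodic solution of $\dot x_i=F(x_i,-\partial J_\varepsilon/\partial x_i)$ such that

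$$\|\nabla J_\varepsilon(\mathbf x(t))\|_\infty\ge\tfrac14\quad\text{and}\quad\|\mathbf x(t)-\mathbf x^*\|_\infty\ge\tfrac\varepsilon2,\qquad\forall t\ge0 .$$

□

The proof uses the fact that such a rule leaves the boundary at positive speed but can approach it only at vanishing speed. The same feature underlies the survival of dominated strategies in [11].

*Remark 2:* Three familiar designs escape Theorem 4. Projection onto the tangent cone gives up C1. Multipliers for the battery limits give up C2 and add states. Both converge by Proposition 1.

The replicator rule $F=x(1-x)q$ gives up C3, and converges in this instance from every interior state. Indeed, the sum of the relative entropies of $(x_i^*,1-x_i^*)$ with respect to $(x_i,1-x_i)$ does not increase at replacements. Its derivative is $\sum_i(x_i-x_i^*)q_i\le-\|\mathbf x-\mathbf x^*\|_2^2$, so the proof of Proposition 1 applies. □

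## VI. Concluding Remarks and Future Work

For heterogeneous single-slot, single-feeder problems with separable strongly convex costs and an interior optimum, the local stability of the dynamics in [1] extends to ideal turnover of order $\sqrt n$ and no further. In the range of Theorem 3, the worst-case misallocation is proportional to the turnover rate. Failure under ideal turnover also occurs, for a suitable cost, with every rule that satisfies C1-C3.

These are worst-case statements. Time is measured in units of the optimization dynamics, and the constants have not been optimized. The critical rate under independent random replacements remains open, as does its dependence on the number of slots and on the feeder topology.

## Appendix

### A. Proof of Proposition 1

Let $\mathbf z=(\mathbf x,\mathbf y)$ and $\mathbf G=(\nabla_{\mathbf x}\mathcal L,-\nabla_{\mathbf y}\mathcal L)$, and let $\mu>0$ be the strong convexity constant. Projection onto the tangent cone does not increase the inner product with $\mathbf z-\mathbf z^*$. Also, $(\mathbf z-\mathbf z^*)^\top\mathbf G(\mathbf z^*)\ge0$. Hence,

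$$\frac{d}{dt}\frac12\|\mathbf z-\mathbf z^*\|_2^2\le-(\mathbf z-\mathbf z^*)^\top\big(\mathbf G(\mathbf z)-\mathbf G(\mathbf z^*)\big)\le-\mu\|\mathbf x-\mathbf x^*\|_2^2 .$$

Resets do not increase $\|\mathbf z-\mathbf z^*\|_2$. Thus $\mathbf z$ is bounded and $\|\mathbf x-\mathbf x^*\|_2^2$ is integrable. The latter function has a bounded derivative and no upward jumps, so it tends to zero. ■

### B. Proof of Lemma 1

In $\mathcal B$, the right-hand side of (3a) equals $a_iq_i$ with $a_i\in[1/(2L),2L]$, and it is $C$-Lipschitz in $(\xi_i,\eta)$.

(a) The slope bounds on $\Phi$ give $U\asymp(\eta-\hat\eta)^2$, which proves the first claim. The equation $\Phi=0$ gives

$$\hat\eta=-\sum_i\pi_i\kappa_i,\qquad \sum_i\pi_i=1,\qquad \frac1{4L^2n}\le\pi_i\le\frac{4L^2}n .$$

This proves the second claim, and the third follows from the first two.

(b) $B$ is the Euclidean norm of $(\sqrt U,\ [\gamma]_+/\sqrt2,\ \sqrt{y/2}\,[-\gamma]_+)$, whose last two entries are Lipschitz. Since $|\partial_\eta U|=|\Phi|\le C\sqrt U$, the first entry is Lipschitz in $\eta$. Moreover, $U(\boldsymbol\xi,\eta)=\max_{a}\int_\eta^a\Phi(\boldsymbol\xi,v)\,dv$. Using $a=\hat\eta(\boldsymbol\xi)$ as a candidate for another vector $\tilde{\boldsymbol\xi}$ yields

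$$U(\boldsymbol\xi,\eta)-U(\tilde{\boldsymbol\xi},\eta)\le C\sqrt{U(\boldsymbol\xi,\eta)}\ \|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|_1/n .$$

Dividing by the sum of the two square roots, and then exchanging the two vectors, proves the claim.

(c) Let $\theta=1/(4L^3n)$, so that $\pi_i\ge\theta\alpha_i$. Along (3) we have $g=\sum_i\alpha_i\kappa_i$, and therefore

$$|\hat\eta|=\Big|\sum_i(\pi_i-\theta\alpha_i)\kappa_i+\theta g\Big|\le\Big(1-\frac1{4L^4}\Big)X+|\gamma| .$$

Hence, $|\eta|-X\le CB-X/(4L^4)$. On the other hand, $\dot\kappa_i=-f_i''a_i(\kappa_i+\eta)$. Thus $\dot X\le f_i''a_i(|\eta|-X)$ for an index $i$ that attains the maximum. Both bounds follow.

(d) At $\xi_i=0$, the right-hand side of (3a) equals $m_i[-\eta]_+-x_i^*|\eta|$, so the Lipschitz property gives the first claim. By (2), it follows that

$$\dot w\ge\frac{|\eta|}n\sum_im_i(\bar\varphi-\varphi_i)^2-CY .$$

Standing Assumption 2, which is used only in this last step, completes the proof. ■

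### C. Proof of Lemma 2

The case $B_0=0$ is trivial. Otherwise, differentiation along (4) gives

$$(B^2)'=-\Phi\eta'+\eta'\Phi+\tfrac12\eta'[-\gamma]_+^2=-\tfrac12y[-\gamma]_+^3 .$$

Thus $-CB^2\le B'\le0$. For small $\epsilon_1$, Lemma 1(a) shows that the solution stays in $\mathcal B$, and $B\ge B_0/2$ on $[0,T]$.

Write $\eta-\hat\eta=\varrho\sin\vartheta$ and $\gamma=\varrho\cos\vartheta$, where $\varrho\asymp B$. The system has the form $\eta'=a\gamma$, $\gamma'=-\tilde a(\eta-\hat\eta)$, with $a,\tilde a\in[1/(2L),2L]$. Therefore,

$$\vartheta'=a\cos^2\vartheta+\tilde a\sin^2\vartheta\in[1/(2L),2L].$$

The angle completes a full turn in $[0,T]$, which proves (c). It spends a time of at least $c$ in the sector $\cos\vartheta\le-1/2$, where $B'\le-cB_0^2$. This proves (a). It also spends a time of at least $c$ in the sector $\sin\vartheta\ge1/2$, which proves (b). ■

### D. Proof of Lemma 3

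Use the time $s=\sqrt n(t-t_0)\in[0,T+1]$. Let $(\tilde\eta,\tilde\gamma)$ be the frozen solution from the state at $t_0$, and set

$$d=\|\boldsymbol\xi-\boldsymbol\xi(t_0)\|_1/n,\qquad e=|\eta-\tilde\eta|+|\gamma-\tilde\gamma| .$$

Lemmas 1(a) and 2(a) give $|\tilde\eta|\le C(Y_0+B_0)$. Since $|\dot\xi_i|\le C(|\xi_i|+|\eta|)$, and the right-hand side of (4) is Lipschitz,

$$d(s)\le\frac Dn+\frac C{\sqrt n}\int_0^s(Y_0+B_0+d+e),\qquad e(s)\le\frac D{\sqrt n}+C\int_0^s(d+e).$$

Gronwall's inequality, followed by substitution into the first bound, yields

$$d+e\le C\Lambda,\qquad d\le C\Big(\frac Dn+\frac{Y_0+B_0}{\sqrt n}\Big). \tag{7}$$

By Lemma 1(b), the true and frozen amplitudes differ by at most $C\Lambda$. Claims (a) and (b) now follow from Lemma 2(a) and $Y\le Y_0+d$. Claim (c) follows from Lemma 2(b) and $|\eta|\ge|\tilde\eta-\hat\eta_0|-CY_0-e$. ■

### E. Proof of Lemma 4

Since $\sqrt n=\rho/\lambda$, the hypotheses make $n$ as large as needed. Let $\beta\in(0,1/2]$ be a constant to be fixed below. The constants that appear before it is fixed do not depend on it. Put $k=\lfloor\beta\rho\rfloor$, so that $\beta\rho/2\le k\le n$ for large $\rho$.

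*Choice of the replacements.* Choose a sign $\sigma$ with $\sum_i[-\sigma\xi_i(t_0)]_+\ge nY_0/2$. Let $\mathcal S$ index the $k$ largest terms of this sum, discarding any zero terms. Define

$$R=\frac1\rho\sum_{i\in\mathcal S}|\xi_i(t_0)|\ \ge\ \frac{\beta Y_0}4,\qquad P=\frac1{\sqrt n}\sum_{i\in\mathcal S}|\xi_i(t_0)|=\lambda R\ \le\ \lambda\epsilon_0 .$$

Take $s^*$ from Lemma 2(c). Replace the PEVs in $\mathcal S$ one at a time, at the fast times $s^*,\ s^*+1/\rho,\ldots$ These replacements are $r$-spaced, and the last occurs no later than the fast time $s^*+\beta-1/\rho$.

Let $\Delta$ be the sum over $i\in\mathcal S$ of the absolute change in $\xi_i$ between $t_0$ and its replacement. Then $D\le\sqrt nP+\Delta$. By (7), $|\eta|\le C(Y_0+B_0+D/\sqrt n)$ in the window. The bound $|\dot\xi_i|\le C(|\xi_i|+|\eta|)$ therefore gives

$$\Delta\le Ch\left(\sqrt nP+k\big(Y_0+B_0+P+\Delta/\sqrt n\big)\right).$$

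Since $hk\le C$ and $n$ is large, we obtain

$$\Delta\le C(P+Y_0+B_0),\qquad \sup d\le C(P+Y_0+B_0)/\sqrt n, \tag{8}$$

where the second bound follows from (7).

*Proof of (5a).* Consider the frozen solution modified by a single jump of $\tilde\gamma$, of size $\sigma P$, at $s^*$. At that instant $U=0$ and $\sigma\tilde\gamma\ge0$. Hence, the jump raises its amplitude $\tilde B$ by an amount between $cP$ and $CP$. The resulting triple has $N\le C\epsilon_0\le\epsilon_1$. Applying Lemma 2(a) before and after the jump, and using that $P$ is small,

$$\tilde B(T+1)\ge B_0+cP-C(B_0+P)^2\ge B_0+cP-CB_0^2 .$$

Let $e$ now measure the distance to this modified solution. The accumulated jumps of $\gamma$ and $\tilde\gamma$ differ by at most $\Delta/\sqrt n$, plus an additional $P$ on $[s^*,s^*+\beta]$. Therefore,

$$e(s)\le\frac\Delta{\sqrt n}+P\,\mathbf 1_{[s^*,s^*+\beta]}(s)+C\int_0^s(d+e).$$

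Since $T+1>s^*+\beta$, Gronwall's inequality and (8) give

$$(d+e)(T+1)\le C\beta P+C(P+Y_0+B_0)/\sqrt n .$$

Fix $\beta$ small enough, and take $n$ large. Lemma 1(b) then yields

$$B(t_0+h)\ge B_0+cP-CB_0^2-C(Y_0+B_0)/\sqrt n .$$

Here $P=\rho R/\sqrt n$ and $Y_0\le CR$. For large $\rho$, the term in $Y_0$ is absorbed, and (5a) follows.

*Proof of (5b).* The replacements change $w$ by at most $D/n\le h\Lambda$ in total. Lemmas 1(d) and 3 thus give

$$w(t_0+h)-w_0\ge h\,(cB_0-CY_0-C\Lambda).$$

By (8), $\Lambda\le CR+CB_0/\sqrt n$. This proves (5b) for large $n$. ■

### F. Proof of Theorem 1

We add a cross term to the Lyapunov function of [1] and apply an average dwell-time argument [14]. In the present setting, that function is

$$V=\frac12\sum_i\Big((m_i-x_i)[q_i]_+^2+x_i[-q_i]_+^2\Big)+\frac12[g]_+^2+\frac12y[-g]_+^2 .$$

In $\mathcal B$, we have $V\asymp\|\mathbf q\|_2^2+g^2$. Since $\dot q_i=-f_i''\dot x_i-\dot y$ and $\dot g=\sum_i\dot x_i$,

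$$\dot V=-\sum_if_i''\dot x_i^2-\frac12\sum_i|\dot x_i|q_i^2-\frac12y[-g]_+^3\le-c\|\mathbf q\|_2^2 .$$

The identity $g=-\sum_i\alpha_i(q_i+\eta)$ gives $|\eta|\le C(\|\mathbf q\|_2+|g|)/\sqrt n$. Hence, $|\eta g|\le CV$, and

$$\frac d{dt}(\eta g)=g\dot y+\eta\sum_i\dot x_i\ge cg^2-C\|\mathbf q\|_2^2 .$$

For a small constant $\epsilon>0$, the function $W=V-\epsilon\eta g$ therefore satisfies $W\asymp V$ and $\dot W\le-cW$.

A replacement at port $i$ changes only $x_i$, $q_i$, and $g$, each by at most $C|\xi_i|$. The numbers $|\xi_i|$, $|q_i|$, $|g|$, and $|\eta|$ are at most $C\sqrt W$. Thus $W$ increases by at most $C|\xi_i|\sqrt W$, and $A:=\sqrt{W/n}$ increases by at most $CX/\sqrt n$.

Note that $|\eta|+|\gamma|\le CA$ and $A\le CN$. By Lemma 1(c), for a small constant $\epsilon'>0$, the function $M=A+\epsilon'X$ satisfies $M\asymp N$ and $\dot M\le-cM$. Each replacement multiplies $M$ by at most $1+C/\sqrt n$. Consequently, while the state stays in $\mathcal B$,

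$$M(t)\le M(0)\exp\left(-ct+Cr(t+1)/\sqrt n\right).$$

For small $c_1$, this is the claimed bound. Finally, a single replacement at most doubles $N$. Treating simultaneous replacements one at a time, we conclude that the state never leaves $\mathcal B$ if $\delta_1$ is small. ■

### G. Proof of Theorem 2

We have $|\bar\varphi-\varphi_i|\le1$ and $m_i\le2L$. Hence, (2) and Standing Assumption 2 imply that $\frac1n\sum_i[\bar\varphi-\varphi_i]_+\ge1/(4L^2)$. At least $n/(8L^2)$ ports therefore satisfy $\bar\varphi-\varphi_i\ge1/(8L^2)$.

Let $\tau$ be a small constant. In the estimates below, $c$ and $C$ do not depend on $\tau$. Take $n$ so large that $h\le\tau/2$, that $n^{-1/2}\le\tau^2$, and that $\mathcal S$ can consist of $\lceil\tau^{-3}\sqrt n\rceil$ of these ports.

Suppose, for a contradiction, that $N(t)\le\epsilon_0/\sqrt n$ for all $t$. Lemmas 1 and 2(a) give, between replacements,

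$$|\dot B|\le C\sqrt nB^2+C\|\dot{\boldsymbol\xi}\|_1/n\le C(B+X),\qquad\dot X\le CB. \tag{9}$$

Let $b_j=B(t_j^+)$. We prove by induction that $X(t_j^+)\le\tau^2b_j$ and $b_{j+1}\ge2b_j$. Initially, $X=0$ and $b_0>0$.

Assume that $X(t_j^+)\le\tau^2b_j$. For small $\tau$, (9) implies that $b_j/2\le B\le2b_j$ and $X\le C\tau b_j$ on $(t_j,t_{j+1}]$. This interval contains disjoint windows of total length at least $\tau/2$, all free of replacements. Lemma 3(c) therefore gives $\int_{t_j}^{t_{j+1}}|\eta|\,dt\ge c\tau b_j$.

For $i\in\mathcal S$, let $\zeta_i=\xi_i/m_i-g/\sum_lm_l$. By Lemma 1(d),

$$\dot\zeta_i\ge(\bar\varphi-\varphi_i)|\eta|-CX .$$

Since $|\zeta_i(t_j^+)|\le C\tau^2b_j$, we get $\zeta_i(t_{j+1})\ge c\tau b_j-C\tau^2b_j$. Moreover, $|g|/\sum_lm_l\le CB/\sqrt n\le C\tau^2b_j$. Hence, for small $\tau$, we have $\xi_i(t_{j+1})\ge c\tau b_j$ for all $i\in\mathcal S$.

The replacements at $t_{j+1}$ thus lower $\gamma$ by at least $c\tau^{-2}b_j$, from a value of magnitude at most $Cb_j$. For small $\tau$, it follows that $b_{j+1}\ge c\tau^{-2}b_j\ge2b_j$ and $X(t_{j+1}^+)\le C\tau b_j\le\tau^2b_{j+1}$. This completes the induction. Thus $b_j\to\infty$, which contradicts the bound on $N$. ■

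### H. Proof of Theorem 3

We take $\rho$ large and $\lambda$ small, and recall that $n^{-1/2}=\lambda/\rho\le\lambda$. Divide time into the windows $[jh,(j+1)h)$, and let $B_j$ and $w_j$ denote values at time $jh$. Steps 1-3 apply to every $r$-spaced sequence. Such a sequence has at most $C\rho$ replacements per window, so in the $j$-th window

$$\Lambda\le C\lambda\sup X+B_j/\sqrt n, \tag{10}$$

with the supremum taken over that window.

*Step 1: the state remains small.* By Lemma 1(c), there is a constant $K\ge1$ such that $X(t)\le\max\{X(0),K\sup_{[0,t]}B\}$ while the state is in $\mathcal B$. Fix a constant $b>0$ so small that:

- the bounds $B\le3b$ and $X\le3Kb$ imply $N\le\epsilon_0/2$;
- the map $v\mapsto v-cv^2$ from Lemma 3(b) is increasing on $[0,b]$;
- $C_0(T+1)b\le1/4$.

Choose $\delta_3$ so that $X(0),B(0)\le b$. Suppose that $B_j\le b$. As long as $B$ has not exceeded $3b$, (10) gives $\Lambda\le C\lambda b$. For small $\lambda$, Lemma 3(a) then gives $B\le2b$ in the $j$-th window. A single replacement changes $B$ by at most $Cb/\sqrt n<b$, so $B$ cannot reach $3b$ in that window. Lemma 3(b) now yields

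$$B_{j+1}\le b-cb^2+C\lambda b\le b .$$

By induction, the state is small at all times.

*Step 2: the upper bound.* Let $\bar X$, $\bar Y$, and $\bar B$ be the upper limits as $t\to\infty$, and let $B_\infty=\limsup_jB_j$. Taking upper limits in Lemma 3(b), and using (10), gives

$$B_\infty^2\le C\lambda\bar X+CB_\infty/\sqrt n . \tag{11}$$

Lemma 1(c) gives $\bar X\le K\bar B$, and Lemma 3(a) gives $\bar B\le CB_\infty+C\lambda\bar X$. For small $\lambda$, both $\bar X$ and $\bar B$ are therefore at most $CB_\infty$. Then (11) yields $B_\infty\le C\lambda$. Hence, $n\bar Y\le nL\bar X\le Cr$, which is the upper bound in (6).

*Step 3: the mean error controls the largest error.* Integrate the bound on $\dot w$ from Lemma 1(d) over $[t,t+1)$. This interval contains at most $r$ replacements, and each changes $w$ by at most $LX/n$. Since $|w|\le Y$,

$$\limsup_{t\to\infty}\int_t^{t+1}|\eta|\le C\bar Y+C\lambda\bar X .$$

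By Lemma 1(c), $\bar X$ is at most $C$ times the left-hand side. For small $\lambda$, we conclude that

$$\bar X\le C\bar Y. \tag{12}$$

*Step 4: the lower bound.* In each window, use the replacements of Lemma 4, and let $R_j$ be the associated number. The resulting sequence is $r$-spaced. By Step 1, the inequalities (5) hold in every window.

For large $n$, (5a) and the choice of $b$ give $B_{j+1}\ge B_j/2+hc_0\rho R_j$. Since $N(0)>0$, either $B_0$ or $R_0$ is positive. Therefore, $B_j>0$ for all $j\ge1$.

Let $\nu=c_0/(2C_0)$. We claim that $B_\infty\ge\nu^2\lambda$. Suppose otherwise, so that $\sqrt nB_j\le\nu^2\rho$ for all large $j$. By (5), the sequence $Z_j=B_j+\nu\rho w_j$ then satisfies

$$Z_{j+1}-Z_j\ge h\left(\tfrac12c_0\rho R_j+C_0(\nu^2\rho-1)B_j\right).$$

Since $Z_j$ is bounded and $\rho>\nu^{-2}$, both $\sum_jB_j$ and $\sum_jR_j$ are finite. In particular, $B_j\to0$ and $|w_j|\le C_0R_j\to0$. Define the tails

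$$I_j=h\sum_{l\ge j}B_l>0,\qquad S_j=h\sum_{l\ge j}R_l .$$

For all large $j$, we have $\sqrt nB_j\le1$. Summing (5a) from such a $j$ onward gives $B_j+c_0\rho S_j\le2C_0I_j$. Thus,

$$B_j\le2C_0I_j,\qquad S_j\le I_j/(\nu\rho). \tag{13}$$

Summing (5b) in the same way gives, for large $\rho$,

$$C_0R_j\ge-w_j\ge c_0I_j-C_0S_j\ge c_0I_j/2 .$$

Hence, $R_j\ge\nu I_j\ge\nu B_j/(2C_0)$ for all large $j$. Summing once more yields $S_j\ge\nu I_j/(2C_0)$. This contradicts (13) when $\rho>2C_0/\nu^2$, and the claim is proved.

The claim implies that $n^{-1/2}\le B_\infty/(\nu^2\rho)$. For large $\rho$, the last term of (11) can therefore be absorbed, which gives $\bar X\ge c\lambda$. By (12), $n\bar Y\ge cr$. This is the lower bound in (6).

Finally, $\|\mathbf u-\mathbf x\|_1=[g]_+\le C\sqrt nB$. By Step 2, its upper limit is at most $Cr/\sqrt n$. Since $n$ is large, (6) also holds for $\mathbf u$. ■

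### I. Proof of Theorem 4

Let $z_i=(-1)^{i+1}(x_i-x_i^*)/\varepsilon$, and use the time $s=t/\varepsilon$. With $G=z_1-z_2$ and $H=z_3-z_4$, define

$$v_1=-v_2=-(2G+H),\qquad v_3=-v_4=-(G+2H).$$

Direct differentiation gives $(-1)^{i+1}q_i=v_i-\varepsilon z_i$. Let $\phi_1(v)=\phi_3(v)=F(0,v)$ and $\phi_2(v)=\phi_4(v)=-F(1,-v)$. By C1-C3, each $\phi_i$ is continuous, vanishes for $v\le0$, and is positive for $v>0$. Since $F$ is uniformly continuous on compact sets,

$$z_i'=\phi_i(v_i)+o(1)\qquad\text{as }\varepsilon\to0, \tag{14}$$

uniformly on $[-1,2]^4$. Solutions exist in the interior of this cube by Peano's theorem, and the following argument applies to any of them.

*One stage.* Start at the unit vector $\mathbf z=\mathbf e_2$. Replace PEV 1 whenever $z_1$ reaches $1/4$, and stop when $\max\{z_3,z_4\}$ reaches 1. We show that the stop occurs before a time $S$ that depends only on $F$.

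Fix $S$, and consider times up to $S$ that precede the stop and any exit from the cube. Since $\phi_i\ge0$, (14) gives $z_1,z_3,z_4\ge-o(1)$ and $z_2\ge1-o(1)$. Therefore, $G\le-3/4+o(1)$ and $|H|\le1+o(1)$, so that

$$v_1\ge\tfrac12-o(1). \tag{15}$$

It follows that $\phi_2(v_2)=0$ and $z_2=1+o(1)$. Thus the solution stays in the interior of the cube, and $v_1\in[1/4,4]$. Consequently, $z_1'\in[a_-,a_+]$ for positive constants $a_\pm$ that depend only on $F$. Each rise of $z_1$ from 0 to $1/4$ lasts between $1/(4a_+)$ and $1/(4a_-)$.

Let $\chi(v)=\phi_3(v)+\phi_4(-v)$, which is positive for $v\neq0$. Then

$$(z_3+z_4)'=\chi(v_3)+o(1),\qquad |H'|\le\chi(v_3)+o(1).$$

We claim that $\int\chi(v_3)\,ds\ge\omega$ over each complete rise, where $\omega>0$ depends only on $F$. Recall that $v_3=z_2-z_1-2H$. There are two cases.

- If $|v_3|\le1/16$ at both ends of the rise, then $H$ has changed by at least $1/16-o(1)$. The integral is then at least $1/32$.
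- Otherwise, $|v_3|>1/16$ at one end. The derivative of $v_3$ is bounded, and the duration of the rise is bounded below. Hence, $1/32\le|v_3|\le4$ for a time that is bounded below, and $\chi$ has a positive minimum on this range.

This proves the claim. Now take $S=(3/\omega+1)/(4a_-)$. If no stop occurred by time $S$, there would be at least $3/\omega$ complete rises. Then $z_3+z_4\ge3-o(1)$, which is impossible before the stop.

At the stop, keep one of PEVs 3 and 4 whose coordinate equals 1, and replace the other three PEVs. The state becomes exactly $\mathbf e_3$ or $\mathbf e_4$. The stage has positive duration and finitely many replacements. For small $\varepsilon$, we have $z_2\ge1/2$ throughout the stage, and (15) gives $|q_1|\ge1/4$.

*Closing the cycle.* The form of (14) is preserved by exchanging the two branches, and by exchanging the two PEVs in both branches at once. These exchanges only permute the functions $\phi_i$, and the argument above used only their common properties. Hence, from each unit vector $\mathbf e_i$ there is a stage that leads to another unit vector, with the same bounds for the relabeled PEVs.

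Fix one such stage for each $i$. Since there are only four unit vectors, these stages contain a cycle. Repeating the cycle gives the required periodic turnover sequence and periodic solution. ■
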